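# Strong Guidance Steers Multi-Agent Policy Gradient to the Guide If and Only If the Penalty Is Shared

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guided policy search regularizes multi-agent policy gradient (MA-PG) by charging each agent for deviating from a guiding policy. In linear quadratic (LQ) games, a large guidance weight is known to produce a locally stable equilibrium near any stabilizing guide. We determine when it also brings the agents there from a distant initialization. We allow each agent to be charged any nonnegative combination of all agents' deviations. Strong guidance then succeeds for every game, guide, and stabilizing initialization if and only if all agents pay the same penalty up to scale. For every other penalty, including the standard one, we construct a game in which unguided MA-PG converges from zero gains to a Nash equilibrium. When this very equilibrium is the guide, learning is trapped near a worse equilibrium, or near a stable limit cycle, for all large weights. We also characterize the guided closed loops that admit spurious equilibria under the standard penalty.

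## I. Introduction

In a non-cooperative dynamic game [1], several agents control one system with different objectives. MA-PG lets each agent descend its own cost, but these simultaneous updates can avoid Nash equilibria and cycle, even in LQ games [2].

Li, Qu, Choi, Sojoudi, and Tomlin [3] proposed a model-based remedy. Each agent pays $\rho$ times the energy of its own deviation from a stabilizing guide. They proved that, for large $\rho$, the regularized LQ game has a locally stable equilibrium near the guide. The price appears to be bias toward the guide, so an exact Nash guide should be harmless.

This guarantee is local, whereas learning usually starts far from the guide. We therefore ask: *does sufficiently strong guidance make the agents follow the guide?*

The key observation is that a guide is only jointly stabilizing. Once the others have deviated, an agent that returns to the guide alone may destabilize the system. Deviations can then sustain one another at any finite price. Our contributions are:

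1. We characterize the penalties that work. Shared penalties give exponential convergence from any compact set of stabilizing policies for large $\rho$, and no other weighting of the agents' deviations does so in all games.
2. We show that every other penalty can create spurious attractors and stable limit cycles, even with an exact Nash guide that unguided learning would have found.
3. For the penalty of [3] in the limit $\rho\to\infty$, we show that a guided closed loop excludes spurious equilibria for all input matrices exactly when it is a multiple of the identity.

## II. Related works

**Policy gradient in LQ games.** Single-agent policy gradient converges globally [4]. For general-sum games, Mazumdar et al. [2] exhibited unstable equilibria and observed cycles numerically. Thömmes et al. [5] derived the game Jacobian in closed form, showed that the learning metric can change local stability, and found Hopf bifurcations numerically. We use this dependence on the metric. Our cycles are established analytically and are caused by the regularizer.

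**Stabilization by regularization.** In finite-horizon LQ games, sufficient noise gives global convergence [6], and sufficient relative-entropy regularization gives a unique, learnable equilibrium [7]. Regularization toward a reference policy also yields convergence in finite zero-sum games [8]. The closest result to ours is the local, infinite-horizon guarantee [3, Proposition 1]. We show that uniqueness under strong regularization fails in its setting. The positive half of our theorem combines [4] with the idea of perturbing a potential game [9], [10]. The converse is our main contribution.

**Multiple equilibria and matrix stabilization.** Even scalar LQ games can have many equilibria [11]. Proposition 1 shows that the ones studied here need at least two states. Our constructions draw on pole reflection in minimum-energy control [12] and on stabilization by separated rates [13], [14].

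## III. Background: guided linear quadratic games

### A. Problem settings

Consider $x_{t+1}=Ax_t+\sum_{i=1}^NB^iu^i_t$ with policies $u^i_t=-K^ix_t$. Stack the gains into $K$ and set $B=[B^1,\dots,B^N]$ and $\bar A_K=A-BK$. Let $\mathcal K$ be the set of gains for which $\bar A_K$ is stable, meaning that its spectral radius is below one. With $\Sigma_0=\mathbb E[x_0x_0^\top]$, define on $\mathcal K$

$$\Sigma_K=\sum_{t\ge0}\bar A_K^t\Sigma_0(\bar A_K^\top)^t,\qquad J^i(K)=\operatorname{tr}\big[(Q^i+K^{i\top}R^iK^i)\Sigma_K\big].$$

**Assumption 1.** The matrices $Q^i$, $R^i$, and $\Sigma_0$ are positive definite, and $\mathcal K\neq\emptyset$.

A *Nash equilibrium* is a point of $\mathcal K$ at which no agent gains from a unilateral change within $\mathcal K$. Under Assumption 1, changes that leave $\mathcal K$ have infinite cost. The pseudo-gradient is $w=[\nabla_{K^i}J^i]_{i=1}^N$.

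### B. Guidance and the limit game

Fix a guide $\check K\in\mathcal K$, and write $L=K-\check K$ and $F=\bar A_{\check K}$. A *penalty matrix* $\Omega=(\omega_{ij})$ has nonnegative entries and unit diagonal. The guided costs are

$$\hat J^i_\rho=J^i+\rho\,G^i,\qquad G^i=\sum_j\omega_{ij}\Delta^j,\qquad \Delta^j=\operatorname{tr}\big[L^{j\top}R^jL^j\Sigma_K\big].\tag{1}$$

The *private* penalty $\Omega=I$ is that of [3]. We call the penalty *shared* if $\Omega$ has rank one. Equivalently, $\omega_{ij}=t_j/t_i$ for some positive $t_1,\dots,t_N$, so that all $G^i$ are proportional.

Let $g=[\nabla_{K^i}G^i]_{i=1}^N$. Guided MA-PG is the iteration

$$K\leftarrow K-\eta\,\big(w(K)+\rho\,g(K)\big),\tag{2}$$

and its flow is $\dot K=-(w+\rho g)$. The usual gradient formula [2], [4] gives $g=2E\Sigma_K$, where

$$E^i=R^iL^i-B^{i\top}P^i\bar A_K,\qquad P^i=\bar A_K^\top P^i\bar A_K+\sum_j\omega_{ij}L^{j\top}R^jL^j.\tag{3}$$

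The *limit game* has costs $G^i$ on $\mathcal K$. The equilibria of the guided and limit games are exactly the zeros of $w+\rho g$ and of $g$, respectively (Lemma 1). The guide is an equilibrium of the limit game. We call any other equilibrium of that game *spurious*.

## IV. Analysis: which penalties make agents follow the guide

**Theorem 1.** *Fix $N\ge2$ and a penalty matrix $\Omega$.*

1. *Suppose that $\Omega$ is shared. For every game satisfying Assumption 1, every $\check K\in\mathcal K$, and every compact $\mathcal C\subset\mathcal K$, there are $\rho_0,h_0,c>0$ with the following property. If $\rho\ge\rho_0$ and $0<\eta\le h_0/\rho$, then from every point of $\mathcal C$ the iteration (2) stays in $\mathcal K$ and converges exponentially to the same guided Nash equilibrium $\hat K_\rho$. Moreover,*
$$\|\hat K_\rho-\check K\|\le c\,\|w(\check K)\|/\rho .$$

2. *Suppose that $\Omega$ is not shared. There is a game satisfying Assumption 1, with scalar inputs, at most $3N+11$ states, stable $A$, and $Q^1=\dots=Q^N$, that has a Nash equilibrium $K^*$ and a compact neighborhood $\mathcal U\subset\mathcal K$ of $K=0$ such that:*
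   - *(a) for $\rho=0$ and small $\eta$, the iteration converges exponentially to $K^*$ from all of $\mathcal U$;*
   - *(b) $J^i(K)>J^i(K^*)$ for all $K\in\mathcal U$ and all $i$;*
   - *(c) for $\check K=K^*$, there are $\rho_0,h_0>0$ such that (2) maps $\mathcal U$ into itself whenever $\rho\ge\rho_0$ and $0<\eta\le h_0/\rho$.*

   *The game can be chosen so that the iterates in (c) converge to a guided Nash equilibrium in $\mathcal U$. It can instead be chosen so that, for every $\rho\ge\rho_0$, the flow converges from all of $\mathcal U$ to a hyperbolic limit cycle and the iterates do not converge.*

*Proof.* See the Appendix. ∎

For a Nash guide, $w(\check K)=0$. A shared penalty then recovers the guide exactly, while any other penalty can leave every agent worse off than no guidance would. Approximate sharing is not enough. For two agents, item 2 applies whenever $\omega_{12}\omega_{21}\ne1$, and for three agents even the conditions $\omega_{ij}\omega_{ji}=1$ do not suffice. Exact sharing only requires adding one common scalar to every agent's stage cost.

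The construction for item 2 has three parts. A nearly nilpotent guided closed loop with large transients supplies a spurious equilibrium. Additional stable states make it attracting, or replace it by a cycle. Finally, states that record the previous deviations allow the *unguided* game to be written as a game with a shared penalty, so that item 1 proves (a).

**Remark 1 (Scope).** The proof of [3, Proposition 1] concerns equilibria in a ball of stabilizing gains around the guide, and is consistent with Theorem 1. Like that proposition, our theorem treats a fixed linear guide and exact gradients. In item 1, the threshold $\rho_0$ depends on $\mathcal C$.

## V. Spurious equilibria under the private penalty

For $\Omega=I$, each agent in the limit game stabilizes the system with as little deviation as possible. The next result identifies when such behavior can sustain itself.

**Proposition 1.** *Let $\Omega=I$.*

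1. *At an equilibrium $K$ of the limit game, $K^i\ne\check K^i$ if and only if $(\check K^i,K^{-i})\notin\mathcal K$.*
2. *A stable matrix $F$ admits no spurious equilibrium for any choice of $N$, $B^i$, and $R^i$ if and only if it is a multiple of the identity. For every other stable $F$, two agents with scalar inputs suffice to produce one.*
3. *In the continuous-time analogue, with Hurwitz closed loops and integral costs, there is no spurious equilibrium.*

*Proof.* See the Appendix. ∎

Thus neither a scalar model nor a continuous-time model reveals these equilibria.

## VI. Examples

Both examples use $\Omega=I$ and the guide $\check K=0$.

**1) A two-state attractor for every weight.** Take $R^i=1$ and

$$A=\begin{bmatrix}2&-2\\2&-2\end{bmatrix},\quad B=\begin{bmatrix}3/2&-2\\2&-3/2\end{bmatrix},\quad\Sigma_0=\begin{bmatrix}3/4&0\\0&3\end{bmatrix}.$$

Since $A^2=0$, the guide brings the state to zero in two steps without any control. At $K=I$ we have $\bar A_K=\operatorname{diag}(\frac12,-\frac12)$, $P^i=\frac43e_ie_i^\top$, and $\Sigma_K=\operatorname{diag}(1,4)$. Hence $E=0$. By formula (5) of the Appendix, the derivative of $E$ in direction $X$ has rows $4(X^1-X^2N_1)$ and $4(X^2-X^1N_2)$, where

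$$N_1=\begin{bmatrix}5/3&0\\4/15&4/5\end{bmatrix},\qquad N_2=\begin{bmatrix}4/5&4/15\\0&5/3\end{bmatrix}.$$

For $H=\begin{bmatrix}5&-2\\-2&1\end{bmatrix}\succ0$, the matrix

$$(I-N_1N_2)\Sigma_KH=\frac1{225}\begin{bmatrix}425&-250\\488&-268\end{bmatrix}$$

has positive trace and determinant. By fact (F1) and (4) in the Appendix, the equilibrium is attracting in the coordinates $\tilde x=H^{1/2}x$, $\tilde u^2=\delta^{-1/2}u^2$ for small $\delta$.

Now take $Q^i=qI$. Then $\hat J^i_\rho/(1+\rho)=\Delta^i+\frac q{1+\rho}\operatorname{tr}\Sigma_K$. For small $q>0$, the attractor therefore persists for every $\rho\ge0$.

**2) The LQ plant of [3].** In the basis $B^1,B^2$, this plant has $B=I$ and

$$F=\begin{bmatrix}a&b\\c&d\end{bmatrix}=\begin{bmatrix}0.5908&0.028\\0.51652&0.0532\end{bmatrix}.$$

For $s\in[-1.7,-1.6]$, the numbers $\lambda_1=1/(a+s)$ and $\lambda_2=1/(d-s)$ lie in $(-1,1)$. The function

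$$s(a-\lambda_2)(d-\lambda_1)-bc\,(s-\lambda_1+\lambda_2)$$

changes sign on this interval, with a root $s\approx-1.642$. At the root, the closed loop

$$\bar A=\begin{bmatrix}\lambda_1-s&-s(d-\lambda_1)/c\\ s(a-\lambda_2)/b&\lambda_2+s\end{bmatrix}$$

has eigenvalues $\lambda_1,\lambda_2$. Its off-diagonal entries have product $s(\lambda_1-\lambda_2-s)\ne0$, so each agent faces a controllable system. Replacing row $i$ by row $i$ of $F$ changes $\lambda_i$ to $1/\lambda_i$ and keeps the other eigenvalue.

The minimum-energy stabilizer of a controllable single-input system is the unique gain that reflects the unstable poles in the unit circle and keeps the stable ones [12]. Hence $\bar A$ comes from a spurious equilibrium of the limit game. In the original coordinates, $K^1\approx[0.22,\,-3.17]$ and $K^2\approx[0.46,\,1.11]$. We make no claim about its stability under learning.

## VII. Conclusion

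Strong guidance steers MA-PG to the guide in all LQ games exactly when the penalty is shared. Every other weighting can turn convergent learning into cycling, even with a perfect guide.

It remains open whether one finite shared weight suffices on all of $\mathcal K$. It is also open whether private guidance can create cycles for continuous-time systems, where the limit game has no spurious equilibria.

## References

[1] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed., SIAM, 1998.

[2] E. Mazumdar, L. J. Ratliff, M. I. Jordan, and S. S. Sastry, "Policy-gradient algorithms have no guarantees of convergence in linear quadratic games," arXiv:1907.03712.

[3] J. Li, G. Qu, J. J. Choi, S. Sojoudi, and C. Tomlin, "Multi-agent guided policy search for non-cooperative dynamic games," arXiv:2509.24226.

[4] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," ICML, 2018.

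[5] F. Thömmes, L. Günther, K. Handwerker, B. Varga, and S. Hohmann, "On policy gradient dynamics in linear quadratic games," arXiv:2612.18251.

[6] B. Hambly, R. Xu, and H. Yang, "Policy gradient methods find the Nash equilibrium in N-player general-sum linear-quadratic games," JMLR, 2023.

[7] M. A. uz Zaman, S. Aggarwal, M. Bastopcu, and T. Başar, "Policy optimization finds Nash equilibrium in regularized general-sum LQ games," arXiv:2404.00045.

[8] J. Perolat et al., "From Poincaré recurrence to convergence in imperfect information games: Finding equilibrium via regularization," ICML, 2021.

[9] O. Candogan, A. Ozdaglar, and P. A. Parrilo, "Dynamics in near-potential games," *Games and Economic Behavior*, 2013.

[10] P. Plank and Y. Zhang, "Learning distributed equilibria in linear-quadratic stochastic differential games: An α-potential approach," arXiv:2602.16555.

[11] C. Cavalagli, A. Bemporad, and M. Zanon, "Characterization and computation of feedback Nash equilibria in scalar discounted N-player linear quadratic games," arXiv:2606.13087.

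[12] H. Kwakernaak and R. Sivan, *Linear Optimal Control Systems*, Wiley, 1972.

[13] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, 1958.

[14] P. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control*, Academic Press, 1986.

[15] J. Guckenheimer and P. Holmes, *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields*, Springer, 1983.

## Appendix

### A. Standard facts and lemmas

A linear map is *positive stable* if its eigenvalues have positive real parts. It is *accretive* if its symmetric part is positive definite, using the Frobenius inner product on matrices. The product of an accretive map and a symmetric positive definite map is positive stable. A *sink* is a hyperbolic attracting equilibrium or periodic orbit.

We use the center manifold and Hopf theorems [15, Ch. 3] and two further standard facts.

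**(F1)** If $T_{11}$ and $T_{22}-T_{21}T_{11}^{-1}T_{12}$ are positive stable, then so is $\operatorname{diag}(I,\delta I)\,T$ for all small $\delta>0$ [14, Ch. 2].

**(F2)** A sink of a smooth vector field has arbitrarily small compact neighborhoods $\mathcal U$ with the following property. For every sufficiently $C^1$-close field $f$, the flow preserves $\mathcal U$ and converges from $\mathcal U$ to a sink of the same type. There is an $h_0>0$, independent of $f$, such that $\mathrm{id}+hf$ preserves $\mathcal U$ for $0<h\le h_0$. In the equilibrium case this map is a contraction in a suitable norm. (This is persistence of hyperbolic sinks, with $\mathcal U$ a sublevel set of a local Lyapunov function.)

**Lemma 1.** *In a single-agent LQ problem with nonnegative quadratic stage cost and $\Sigma_0\succ0$, every stabilizing critical point is a minimizer over all stabilizing gains.*

*Proof.* Write the gradient as $2E\Sigma_K$. Let $P\succeq0$ be the value matrix and $R$ the input weight. The cost-difference identity [4] reads

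$$J(K+X)-J(K)=\operatorname{tr}\big[(2X^\top E+X^\top(R+B^\top PB)X)\Sigma_{K+X}\big].$$

This is nonnegative when $E=0$. ∎

**Lemma 2.** *Suppose that $\Pi F=F_1\Pi$, $\Pi B=B_1$, and $L=L_1\Pi$, and that both closed loops are stable. Then $E(L)=E_1(L_1)\Pi$, where $E_1$ is (3) for $(F_1,B_1)$.*

*Proof.* We have $\Pi(F-BL)=(F_1-B_1L_1)\Pi$, so $P^i=\Pi^\top P_1^i\Pi$. Substitute in (3). ∎

In the remaining lemmas, inputs are scalar, $R^i=1$, and $b_i=B^i$. For a positive diagonal $D$ and $H\succ0$, consider

$$\dot L=-2D\,E(L)\,\Sigma_K\,H.\tag{4}$$

This is the ordinary gradient flow of the limit game in the coordinates $\tilde x=H^{1/2}x$, $\tilde u=D^{-1/2}u$, because $L=D^{1/2}\tilde LH^{1/2}$. We may therefore choose $D$ and $H$ freely.

Put $\Omega_i=\operatorname{diag}(\omega_{ij})_j$ and $\Gamma_i=\Omega_iL-B^\top P^i\bar A$. Differentiating (3), we find that the derivative $\mathcal M$ of $E$ has rows

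$$\mathcal M^i(X)=X^i+b_i^\top P^iBX-\sum_{k\ge0}b_i^\top(\bar A^\top)^k\big(X^\top\Gamma_i+\Gamma_i^\top X\big)\bar A^{k+1}.\tag{5}$$

**Lemma 3 (Appending states).** *Consider $p$ agents and a $p$-state system $(F_0,B_0)$ with $\bar A_0=F_0-B_0$ stable and $E(I)=0$. Let $U(z)$ have rows $b_i^\top(I-z\bar A_0^\top)^{-1}P^i$, and define*

$$M(z)=U(z)(F_0-zI)=\sum_{k\ge0}M_kz^k.$$

*Then $U(0)=\bar A_0^{-1}$ and $M(0)=I+[b_i^\top P^ib_j]_{ij}$. For stable $Z$, the system*

$$F=\begin{bmatrix}F_0&0\\F_{10}&Z\end{bmatrix},\qquad B=\begin{bmatrix}B_0\\0\end{bmatrix}$$

*has the equilibrium $[I,0]$. There the derivative of $E$ is*

$$[X,X']\mapsto\Big[\mathcal M(X)+\mathcal R(X'),\ \sum_kM_kX'Z^k\Big],$$

*where $\mathcal M$ belongs to the original system and the linear map $\mathcal R$ vanishes if $F_{10}=0$.*

*Proof.* The condition $E(I)=0$ says that $U(0)\bar A_0=I$, which also gives the formula for $M(0)$. Lemma 2 gives the equilibrium and the derivative for $X'=0$.

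The extended $P^i$ and $\Gamma_i$ are the original ones padded with zeros. Insert $[0,X']$ in (5). The original columns vanish if $F_{10}=0$. The new columns equal $\sum_k\tilde M_kX'Z^k$, where $\sum_k\tilde M_kz^k$ has rows

$$e_i^\top+b_i^\top P^iB_0-z\,b_i^\top(I-z\bar A_0^\top)^{-1}\Gamma_i^\top=e_i^\top+b_i^\top(I-z\bar A_0^\top)^{-1}(P^iB_0-z\Omega_i).$$

Since $\Omega_i=P^i-\bar A_0^\top P^i\bar A_0$, we have

$$P^iB_0-z\Omega_i=P^i(F_0-zI)-(I-z\bar A_0^\top)P^i\bar A_0.$$

Together with $b_i^\top P^i\bar A_0=e_i^\top$, this gives $\tilde M_k=M_k$. ∎

A subscript $\mathrm f$ will denote the diagonal block of agents $1,\dots,p-1$.

**Lemma 4 (A spurious equilibrium).** *If $\Omega$ is not shared, then for some $p\in\{2,3\}$ of the agents there is a system as in Lemma 3 such that:*

1. *$F_0$ is stable and $\|\bar A_0\|_2<1$;*
2. *$\mathcal M$ and $M(0)$ are invertible;*
3. *$F_0$ has a simple real eigenvalue $z_0$ that is a simple zero of $\det M$;*
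4. *$\mathcal M_{\mathrm f}$, $M_{\mathrm f}(0)$, and $M_{\mathrm f}(z_0)$ are accretive.*

*Proof.* For a $p\times p$ matrix $C$, let $\Xi(C)_{ij}=\omega_{ij}C_{ji}$. After relabeling the agents, we first find a nilpotent $C_0$ such that $\Xi(C_0)$ is invertible and $(\Xi(C_0)C_0)_{\mathrm f}$ is accretive.

If $\omega_{12}\omega_{21}\ne1$, take $p=2$ and $C_0=\begin{bmatrix}1&-1\\1&-1\end{bmatrix}$. Then $\det\Xi(C_0)=\omega_{12}\omega_{21}-1$, and the block equals $1+\omega_{12}$.

Otherwise $\omega_{ij}\omega_{ji}=1$ for all pairs. Some triple then has $\tau=\omega_{12}\omega_{23}\omega_{31}\ne1$, since otherwise $\omega_{ij}=\omega_{i1}\omega_{1j}$ and $\Omega$ has rank one. Take $p=3$ and

$$C_0=\begin{bmatrix}\alpha&-\alpha^2&\alpha^3\\1&0&0\\0&1&-\alpha\end{bmatrix}.$$

This matrix is nilpotent, and $\det\Xi(C_0)=(\tau-1)\alpha^3$. As $\alpha\to0$, the block tends to $\operatorname{diag}(\omega_{12},\omega_{23})\succ0$. Fix a small $\alpha\neq0$.

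For $(C,s)$ near $(C_0,0)$, set $F_0=C/s$, $\bar A_0=sY$, and $B_0=F_0-\bar A_0$. The equation $E(I)=0$ becomes

$$e_i^\top=\big((C-s^2Y)e_i\big)^\top P^iY,\qquad P^i=\sum_{k\ge0}s^{2k}(Y^\top)^k\Omega_iY^k.$$

It is analytic at $s=0$, where it reads $I=\Xi(C)Y$. The implicit function theorem gives an analytic solution $Y(C,s)$ on a ball around $(C_0,0)$.

The quantities $sB_0$, $\bar A_0/s$, $P^i$, and $\Gamma_i$ are analytic on this ball, and so is the series in (5). Hence $s^2\mathcal M$ is analytic and equals $X\mapsto\Xi(C)CX$ at $s=0$. Likewise $s^2M(0)=\Xi(C)C+O(s^2)$. After shrinking the ball, $\|\bar A_0\|_2<1$ and both $\mathcal M_{\mathrm f}$ and $M_{\mathrm f}(0)$ are accretive for $s\ne0$. The function $\det(s^2\mathcal M)$ is nonzero at $(C,0)$ for invertible $C$ near $C_0$. By analyticity, $\mathcal M$ is invertible on a dense set.

Fix $(C_0,s_0)$ in the ball with $s_0>0$. There are a neighborhood of this point and $r\in(0,1)$ on which $U(z)$ is invertible and $M_{\mathrm f}(z)$ is accretive for all $z\in[-r,r]$. Within this neighborhood, consider the set where $F_0$ has distinct nonzero eigenvalues in $(-r,r)$. It is open. It is also nonempty, as one sees by triangularizing $C_0$ and perturbing the diagonal. Choose a point of this set where $\mathcal M$ is invertible. The remaining claims follow from $M(z)=U(z)(F_0-zI)$. ∎

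**Lemma 5 (Stabilization by padding).** *For every invertible $S\in\mathbb R^{q\times q}$ there is $S'\in\mathbb R^{2q\times2q}$ such that, for each $\varepsilon>0$, some $H\succ0$ makes $(S\oplus\varepsilon S')H$ positive stable.*

*Proof.* Let $T=-I+S^{-1}-S^{-2}$ and $S'=\begin{bmatrix}I-S&T\\I&I+T\end{bmatrix}$. The invertible map $V(y_1,y_2,y_3)=(y_1+y_3,\ \varepsilon^{-1/2}y_1,\ \varepsilon^{-1/2}y_2)$ gives

$$\mathcal S:=V^\top(S\oplus\varepsilon S')V=\begin{bmatrix}I&T&S\\I&I+T&0\\S&0&S\end{bmatrix}.$$

Block elimination has the pivots $I$, $I$, and $S-S^2-STS=I$. Two applications of (F1) give a positive diagonal $\Lambda$ with $\Lambda\mathcal S$ positive stable. For $H=V\Lambda V^\top$, the matrix $(S\oplus\varepsilon S')H$ is similar to $\Lambda\mathcal S$. ∎

### B. Proof of Theorem 1, item 1

The convergence argument uses only that $w$ is smooth on $\mathcal K$.

Let $G=\sum_jt_j\Delta^j$. Then $G^i=G/t_i$, so $g$ is the gradient of $G$ for the inner product $\sum_it_i\operatorname{tr}(X^{i\top}Y^i)$. We use this inner product throughout. Lemma 1, applied to the joint input, shows that $\check K$ is the only critical point of $G$. The Hessian there is the positive definite form $2\sum_jt_j\operatorname{tr}(X^{j\top}R^jX^j\Sigma_{\check K})$.

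The sublevel sets of $G$ are compact in $\mathcal K$. Indeed, $\Sigma_K\succeq\Sigma_0$ bounds $\|L\|^2$ by a multiple of $G$. With $v_t=-Lx_t$ we have $x_{t+1}=Fx_t+Bv_t$, so stability of $F$ bounds $\operatorname{tr}\Sigma_K$ by a multiple of $1+G$. Any limit of gains in a sublevel set thus satisfies $\Sigma=\Sigma_0+\bar A\Sigma\bar A^\top$ for some $\Sigma\succ0$, and is stabilizing.

Write (2) as $K\leftarrow K-hf(K)$, with $h=\eta\rho$ and $f=g+w/\rho$. Choose a closed ball $\mathcal B\subset\mathcal K$ of radius $r$ around $\check K$ on which the Hessian of $G$ is at least $2\mu>0$. For large $\rho$, the field $f$ is $\mu$-strongly monotone and uniformly Lipschitz on $\mathcal B$. For small $h$, the update is therefore a contraction there with factor $1-h\mu/2$. It maps $\mathcal B$ into itself once $\|w(\check K)\|/\rho\le\mu r/2$. Its fixed point $\hat K_\rho$ lies within $2\|w(\check K)\|/(\mu\rho)$ of $\check K$ and is a Nash equilibrium by Lemma 1.

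Take a sublevel set $\mathcal L\supset\mathcal C$. On $\mathcal L\setminus\operatorname{int}\mathcal B$ we have $\|g\|\ge\nu$ for some $\nu>0$, and $\|w\|/\rho\le\nu/2$ for large $\rho$. For small $h$, steps from this set stay in a fixed compact neighborhood of $\mathcal L$ in $\mathcal K$. Uniformly in $\rho$,

$$G(K-hf)\le G(K)-h\nu^2/2+O(h^2)\le G(K)-h\nu^2/4.$$

So the iterates stay in $\mathcal L$ until they enter $\mathcal B$, which takes $O(1/h)$ steps. ∎

### C. Proof of Theorem 1, item 2

Start with the $p$ agents and the system of Lemma 4. Denote its state by $y$.

**Step 1: an attracting spurious equilibrium.** Let $\sigma(z)=\det M(z)/\det M_{\mathrm f}(z)$. Then $\sigma(0)\ne0$, and $z_0$ is a simple zero of $\sigma$. The Schur complement of $\mathcal M_{\mathrm f}$ in $\mathcal M$ acts on agent $p$'s row as right multiplication by an invertible matrix $S_0$.

Suppose we append disconnected states ($F_{10}=0$) with $Z$ close to $0$ or to $z_0I$. By Lemma 3, the $\mathrm f$-block stays accretive. The new blocks are power series in $Z$ and commute, so the Schur complement gains the direct summand $\sigma(Z)$.

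First append $N$ *memory states* $\xi$ with $Z=0$. The Schur complement becomes $S=S_0\oplus\sigma(0)I_N$, which is invertible. Take $S'$ from Lemma 5. Append $2(p+N)$ further states with $Z=\sigma^{-1}(\varepsilon S')$, where $\sigma^{-1}$ is the real-analytic local inverse with $\sigma^{-1}(0)=z_0$ and $\varepsilon>0$ is small. The Schur complement is now $S\oplus\varepsilon S'$.

At $L^*=[I,0]$, the closed loop satisfies $\|\bar A\|_2<1$. Set $\Sigma_0=I-\bar A\bar A^\top\succ0$, so that $\Sigma_K=I$ at $L^*$. Take $H$ from Lemma 5. The map $X\mapsto\mathcal M(X)H$ of the extended system has a positive stable $\mathrm f$-block and a positive stable Schur complement. By (F1), $L^*$ is a sink of (4) for $D=\operatorname{diag}(1,\dots,1,\delta)$ and small $\delta$.

For small $\delta$, the matrix $DM(z_0)$ has $p-1$ eigenvalues near those of $M_{\mathrm f}(z_0)$, hence with positive real parts. Since it is singular, its remaining eigenvalue is a simple zero. Fix such a $\delta$.

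**Step 2: a limit cycle.** This step is omitted for the equilibrium version of the theorem.

Choose vectors with $F_0a=z_0a$, $d^\top F_0=z_0d^\top$, and $d^\top a=1$. Then $M(z_0)a=0$. Choose $\ell$ with $\ell^\top DM(z_0)=0$ and $\ell^\top a=1$. Since $z_0$ is a simple zero of $\det M$, we have

$$\beta:=2\ell^\top DM'(z_0)a\ne0.$$

We will reproduce the planar system

$$\dot\phi_1=\phi_2,\qquad\dot\phi_2=-\phi_1+\mu\phi_2+\phi_1(\phi_2-\phi_1).$$

Its Hopf coefficient [15, (3.4.11)] at $\mu=0$ is $-1/8$, so it has a periodic sink for small $\mu>0$. For the row vector $\phi$, the system has the form

$$\dot\phi=\phi V+\phi_1\,\phi W,\tag{6}$$

where $W$ has eigenvalues $0$ and $1$. Add a small positive multiple of $I$ to $W$. The cycle persists, and now $W=T\Lambda T^{-1}$ with $\Lambda$ positive diagonal. Thus $W=\Sigma_1H_1$ with $\Sigma_1=TT^\top\succ0$ and $H_1=T^{-\top}\Lambda T^{-1}\succ0$.

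Append two states

$$\zeta_{t+1}=(z_0I+\Theta)\zeta_t+\gamma\,e_1d^\top y_t,$$

where $\Theta\in\mathbb R^{2\times2}$ is a small parameter. Extend $L^*$ by zeros and replace $H$ by $H\oplus H_1$. With $\Sigma=I\oplus\Sigma_1$ and the new closed loop $\bar A$ at $L^*$, set $\Sigma_0=\Sigma-\bar A\Sigma\bar A^\top$. This matrix is positive definite at $\gamma=0$, $\Theta=0$. Fix a small $\gamma\ne0$ so that it remains so for small $\Theta$.

By Lemma 3, $L^*$ is an equilibrium for every small $\Theta$, and the linearization of (4) is block triangular. One diagonal block is the stable one from Step 1. The other is

$$\dot X_\zeta=-2D\big(M(z_0)X_\zeta+M'(z_0)X_\zeta\Theta+O(\|\Theta\|^2\|X_\zeta\|)\big)W.\tag{7}$$

At $\Theta=0$, zero is a semisimple eigenvalue of multiplicity two, and all other eigenvalues have negative real parts. On the kernel, $X_\zeta=a\theta$ with $\theta\in\mathbb R^{1\times2}$.

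There is thus a $C^4$, normally attracting, parameter-dependent center manifold with coordinate $\theta=\ell^\top L_\zeta$. It contains all nearby equilibria. In particular, its vector field vanishes at $\theta=0$ for all $\Theta$. Multiplying (7) by $\ell^\top$ shows that this field is

$$\dot\theta=-\beta\,\theta\Theta W+q(\theta)+O\big((\|\theta\|+\|\Theta\|)^3\big)\tag{8}$$

for a homogeneous quadratic map $q$.

We determine $q$ from exact equilibria. Given a small $\theta$, put $\Theta=\gamma\theta_1I$ and $y'=y+a\theta\zeta$. For any deviation input $v$, direct substitution gives

$$y'_{t+1}=(F_0+\gamma\theta_1ad^\top)\,y'_t+B_0v_t.$$

Since the derivative $\mathcal M$ of Lemma 4 is invertible, this $p$-state game has an equilibrium $L_1=I+O(\|\theta\|)$. By Lemma 2, $v=-L_1y'$ is an equilibrium of the full game. Its center coordinate is $\ell^\top L_1a\theta=\theta+O(\|\theta\|^2)$. Inserting it in (8) and comparing second-order terms gives

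$$q(\theta)=\beta\gamma\,\theta_1\,\theta W.$$

Now set $\Theta=-\epsilon VW^{-1}/\beta$ and $\theta=\epsilon\phi/(\beta\gamma)$, and rescale time by $\epsilon$. Then (8) becomes (6) with an error $O(\epsilon)$ in $C^1$ on compact sets. For small $\epsilon>0$, the center manifold carries a periodic sink. By normal attraction, it is a sink of (4).

**Step 3: the remaining agents and the memory states.** Give each agent $j>p$ the data $b_j=0$ and $D_{jj}=1$. Then $E^j=L^j$, and

$$\tfrac{d}{dt}\big(L^jH^{-1}L^{j\top}\big)=-4L^j\Sigma_KL^{j\top}.$$

The subspace $\{L^j=0\text{ for }j>p\}$ is invariant and exponentially attracting, and it carries the previous flow. So the sink is a sink for all $N$ agents.

Order the state as $(x',\xi)$, so that $F=F'\oplus0$ and $B=\begin{bmatrix}B'\\0\end{bmatrix}$. The matrix $F'$ is stable because it is block triangular with stable diagonal blocks. Replace $B$ by $\begin{bmatrix}B'\\ \chi I_N\end{bmatrix}$ with a small $\chi>0$. By (F2), a sink $\mathcal A$ of the same type persists, and it does not contain $L=0$. The number of states is at most $3(p+N)+2\le3N+11$.

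Let $P'-F'^\top P'F'=I$, and define $P$ by

$$x^\top Px=(x'-\chi^{-1}B'\xi)^\top P'(x'-\chi^{-1}B'\xi)+k\|\xi\|^2.$$

Then $B^\top PF=0$ and $B^\top PB=k\chi^2I$. The form $P-F^\top PF$ equals $\|x'\|^2$ on $\{\xi=0\}$, so it is positive definite for large $k$. Put $Q=(P-F^\top PF)/(k\chi^2)$. Telescoping $x_t^\top Px_t$ along $x_{t+1}=Fx_t+Bv_t$ gives, for every stabilizing gain,

$$\operatorname{tr}(Q\Sigma_K)=\text{const}+\sum_j\Delta^j.\tag{9}$$

**Step 4: an exact Nash guide.** Pick $L_0\in\mathcal A$, and set $A=F-BL_0$ and $K^\circ=-L_0$. Then $A$ is stable and $A-BK^\circ=F$. For the guide $K^\circ$, the gain $K=0$ lies on the sink.

Pass to the coordinates described after (4), in which the flow is $\dot K=-g$. This change preserves (9) and positive definiteness. Choose $\mathcal U$ as in (F2), with $K^\circ\notin\mathcal U$.

Set $Q^i=\kappa Q$ for every $i$. By (9),

$$J^i(K)=\kappa\cdot\text{const}+\operatorname{tr}(K^{i\top}R^iK^i\Sigma_K)+\kappa\sum_j\Delta^j(K),\tag{10}$$

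where deviations are measured from $K^\circ$. The unguided game thus has the form (1), with zero state cost and a shared penalty of weight $\kappa$. Appendix B applies with $\mathcal C=\mathcal U$. For large $\kappa$ it gives (a), with a Nash equilibrium $K^*=K^\circ+O(1/\kappa)$.

The last two terms of (10) are $O(1)$ at $K^*$. On $\mathcal U$ they are at least $\kappa\min_{\mathcal U}\sum_j\Delta^j$, and this minimum is positive. This gives (b) for large $\kappa$.

Finally, $g$ depends smoothly on the guide. Fix $\kappa$ so large that the field $-g$ for $\check K=K^*$ lies strictly within the $C^1$ tolerance of (F2). Then so does $-(g+w/\rho)$ for all large $\rho$. Fact (F2), with $h=\eta\rho$, gives (c) and the stated attractor. In the cycle case, $\mathcal U$ contains no zero of $w+\rho g$, so the iterates cannot converge. ∎

### D. Proof of Proposition 1

**1)** If $(\check K^i,K^{-i})\in\mathcal K$, agent $i$ can attain zero cost. Then $\Delta^i(K)=0$, so $K^i=\check K^i$. The converse follows from $K\in\mathcal K$.

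**2)** Suppose first that $F$ is not a multiple of the identity. It has a nonreal eigenvalue, two distinct real eigenvalues, or a nontrivial Jordan block. In each case there is a real $2\times n$ matrix $\Pi$ of rank two with $\Pi F=F_1\Pi$, where $F_1$ is stable and not a multiple of the identity.

Choose a vector $e$ that is not an eigenvector of $F_1$. In the basis $e,\ (F_1-4I)e$, the diagonal entries of $F_1$ are $\mu_1=4$ and $\mu_2=\operatorname{tr}F_1-4<-2$. Set

$$\bar A_1=\operatorname{diag}(1/\mu_1,1/\mu_2),\qquad B_1=F_1-\bar A_1,\qquad L_1=I,\qquad R^i=1.$$

Then $P^i=e_ie_i^\top/(1-\mu_i^{-2})$ and $b_i^\top P^i\bar A_1=e_i^\top$, so $E_1(I)=0$. Take any $B$ with $\Pi B=B_1$, and let $L=\Pi$. The closed loop agrees with $F$ on $\ker\Pi$ and induces $\bar A_1$ on the quotient, so it is stable. By Lemma 2, $L$ is a spurious equilibrium.

Now let $F=aI$ with $|a|<1$, and put $S^i=B^i(R^i)^{-1}B^{i\top}$. At an equilibrium, (3) gives

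$$F=\Big(I+\sum_iS^iP^i\Big)\bar A,\qquad P^i=\bar A^\top(P^i+P^iS^iP^i)\bar A.\tag{11}$$

The second identity shows that $x\in\ker P^i$ if and only if $\bar Ax\in\ker P^i$. So $\bar A$ induces an invertible map $\bar A_i$ on $\mathbb R^n/\ker P^i$, a space of some dimension $n_i$ on which $P^i\succ0$. On this quotient, (11) and Schur's eigenvalue inequality give

$$\operatorname{tr}(S^iP^i)=\big\|(P^i)^{1/2}\bar A_i^{-1}(P^i)^{-1/2}\big\|_F^2-n_i\ \ge\sum_{\lambda\in\operatorname{spec}\bar A_i}\big(|\lambda|^{-2}-1\big).$$

Suppose that some $P^i\ne0$, and pass to the nonzero quotient by $\bigcap_i\ker P^i$. The identities (11) descend to it. It embeds in $\bigoplus_i\mathbb R^n/\ker P^i$ compatibly with $\bar A$. Hence the eigenvalues $\lambda_1,\dots,\lambda_m$ of $\bar A$ on it occur, with multiplicity, among those of the $\bar A_i$. In particular $0<|\lambda_k|<1$. Since all summands above are positive,

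$$\sum_k\Big(\frac a{\lambda_k}-1\Big)=\sum_i\operatorname{tr}(S^iP^i)\ge\sum_k\big(|\lambda_k|^{-2}-1\big).$$

This contradicts $|a/\lambda_k|<|\lambda_k|^{-2}$. So all $P^i$ vanish, and $L=0$.

**3)** In continuous time, the equilibrium conditions are $L^i=(R^i)^{-1}B^{i\top}P^i$ and

$$F=\bar A+\sum_iS^iP^i,\qquad\bar A^\top P^i+P^i\bar A+P^iS^iP^i=0.$$

Each $\ker P^i$ is again $\bar A$-invariant, and $\operatorname{tr}(S^iP^i)=-2\operatorname{tr}\bar A_i$. The subspace $\bigcap_i\ker P^i$ is also $F$-invariant, since $F=\bar A$ on it. If the quotient by this subspace is nonzero, the same eigenvalue count gives

$$\operatorname{tr}F\ge\operatorname{tr}\bar A-2\operatorname{tr}\bar A>0$$

on the quotient. This is impossible for a Hurwitz $F$. Hence all $P^i$ vanish, and $L=0$. ∎
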